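# GEOMETRIC PROGRAMMING DUALITY BY CLOSING THE SET OF TERMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The terms of a posynomial program, listed together, form a vector. In this paper a penalized objective is minimized over the closure of the set of such vectors. A minimum always exists there. If the objective is positive at the minimum, one differentiation produces a vector satisfying the dual constraints exactly. This gives a short proof that the dual supremum equals the primal subinfimum whenever either is positive and finite. A midpoint argument then shows that a consistent program has no duality gap. No use is made of linear programming duality, separating hyperplanes, a theorem of the alternative, or a multiplier rule.

## 1. Introduction

The duality theory of geometric programming is due to Duffin, Peterson and Zener [1,2]. Its central theorem has two parts. First, the primal program has a positive finite subinfimum if and only if the dual program is consistent with a finite supremum, and the two values then agree. Second, the subinfimum of a consistent program equals its infimum. In Duffin's treatment [3] these facts make up Theorems 4a, 4b, 5 and 6. They are proved here as Theorems 1 and 2, with no added hypothesis.

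The proof in [3] proceeds by stages. A superconsistent program which attains its minimum is condensed to a linear program, and linear duality is invoked. Artificial bounds and a limit remove the attainment hypothesis. A second limit removes superconsistency. The converse is then obtained by applying the result to an auxiliary program.

Several other proofs are known. Rockafellar [4] excluded a duality gap for the wider class of consistent faithfully convex programs. Glineur [5] gave simplified proofs resting on the duality theory of conic programs. Closest in spirit to the present paper is the proof of Duffin and Peterson [6], which adds reciprocals of slack variables to the objective and lets parameters tend to zero. (The descriptions of [5] and [6] rely on their abstracts.)

A difficulty for any argument by differentiation is that there may be no minimum point, as the posynomial $1+t$ shows. Here the difficulty is removed at the outset by closing the set of term vectors. The closure still admits the variations needed for differentiation, and it still satisfies the identity needed to evaluate the dual function. Consequently one limit proves both directions of Theorem 1. There is no reduction to a regular case and no appeal to another duality theorem. The tools are compactness, the vanishing of a gradient at a minimum, elementary inequalities, and projection on a subspace.

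The separate ingredients are old. Minimizing over an orbit closure and differentiating along the orbit is the easy half of the Kempf–Ness theorem [7]. Its connection with Farkas' lemma is explained in [8, §3.2]. Reading multipliers from a quadratic penalty is the device of Beltrami [9] and McShane [10]. Lemma 1 is the "main lemma" of [1], carried over to the closure. The proof of Theorem 2 shortens the interpolation argument of [3, §7]. What is offered as new is their combination into a direct proof.

The main proof occupies Sections 3 to 6. Section 7 recovers the two results of [3] on superconsistent programs, which now appear as consequences.

## 2. The primal and dual programs

Let $\{1,\dots,n\}$ be divided into nonempty blocks $I_0,\dots,I_p$. Let $c_i>0$ and $a_i\in\mathbb R^m$ be given for $i=1,\dots,n$. The customary positive variables are written $t_j=e^{x_j}$, so the terms and the posynomials are

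$$u_i(x)=c_ie^{a_i\cdot x},\qquad g_k(x)=G_k(u(x)),\qquad\text{where}\quad G_k(u)=\sum_{i\in I_k}u_i .$$

**Primal program A.** Minimize $g_0(x)$ over $x\in\mathbb R^m$ subject to $g_k(x)\le1$ for $k=1,\dots,p$.

A point satisfying the constraints of a program is called *feasible*, and a program having such a point is *consistent*. The infimum of A is denoted by $M_A$, with $M_A=\infty$ if A is inconsistent.

For $0<\theta<1$ let $A^\theta$ be the program with $g_0,\dots,g_p$ replaced by $\theta g_0,\dots,\theta g_p$. Program A is *subconsistent* if every $A^\theta$ is consistent. The infimum $M_{A^\theta}$ is nondecreasing in $\theta$, and the *subinfimum* of A is

$$m_A=\lim_{\theta\uparrow1}M_{A^\theta}\in[0,\infty].$$

Thus $m_A\le M_A$, and $m_A<\infty$ implies that A is subconsistent.

**Dual program B.** Maximize

$$v(\delta)=\prod_{i=1}^n\Big(\frac{c_i}{\delta_i}\Big)^{\delta_i}\prod_{k=1}^p\lambda_k^{\lambda_k},\qquad\text{where}\quad\lambda_k=\sum_{i\in I_k}\delta_i,$$

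subject to

$$\delta_i\ge0\quad(i=1,\dots,n),\qquad\lambda_0=1,\qquad\sum_{i=1}^n\delta_ia_i=0.$$

Throughout, a factor with exponent zero is read as 1. Then $v$ is positive and continuous for $\delta\ge0$. The supremum of B is denoted by $M_B$, with $M_B=0$ if B is inconsistent. Thus B is consistent exactly when $M_B>0$.

## 3. The closed set of terms

Let $K$ be the closure in $\mathbb R^n$ of $\{u(x):x\in\mathbb R^m\}$. Its points have nonnegative coordinates, so a subset of $K$ is bounded if $G_0,\dots,G_p$ are bounded on it. Every $u\in K$ has the following two properties:

$$(u_1e^{a_1\cdot y},\dots,u_ne^{a_n\cdot y})\in K\quad\text{for all }y\in\mathbb R^m,\tag{3.1}$$

$$\prod_iu_i^{\delta_i}=\prod_ic_i^{\delta_i}\quad\text{for all }\delta\text{ feasible for B}.\tag{3.2}$$

Indeed, if $u=u(x)$ then the vector in (3.1) is $u(x+y)$, and (3.2) follows from $\sum\delta_ia_i=0$. Both properties pass to limits.

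**Lemma 1.** *If $u\in K$ and $\delta$ is feasible for B, then*

$$v(\delta)\le G_0(u)\prod_{k=1}^pG_k(u)^{\lambda_k}.\tag{3.3}$$

*In particular $G_0(u)>0$. Equality holds in (3.3) if there are numbers $\rho_0,\dots,\rho_p$ with $\delta_i=\rho_ku_i$ for $i\in I_k$.*

*Proof.* By (3.2) and $\lambda_0=1$,

$$v(\delta)=\prod_{k=0}^p\ \prod_{i\in I_k,\ \delta_i>0}\Big(\frac{\lambda_ku_i}{\delta_i}\Big)^{\delta_i}.\tag{3.4}$$

If $\lambda_k=0$ the inner product is 1. Otherwise the inequality of the arithmetic and geometric means, with weights $\delta_i/\lambda_k$, bounds it by

$$\Big(\sum_{i\in I_k,\ \delta_i>0}u_i\Big)^{\lambda_k}\le G_k(u)^{\lambda_k}.$$

This proves (3.3). If $\delta_i=\rho_ku_i$ on $I_k$, then each ratio $\lambda_ku_i/\delta_i$ in (3.4) equals $G_k(u)$, which gives equality. ∎

The subinfimum is an ordinary minimum over the set

$$K_1=\{u\in K:\ G_k(u)\le1\ \text{ for }k=1,\dots,p\}.$$

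**Lemma 2.** *Every $u\in K_1$ satisfies $m_A\le G_0(u)$. If $m_A<\infty$, equality holds for some $u\in K_1$.*

*Proof.* Let $u=\lim u(x^r)$ lie in $K_1$, and fix $\theta<1$. For large $r$ the point $x^r$ is feasible for $A^\theta$. Hence $M_{A^\theta}\le\theta G_0(u)$, and so $m_A\le G_0(u)$.

If $m_A<\infty$, take $\theta_r\uparrow1$ and points $x^r$ feasible for $A^{\theta_r}$ with $\theta_rg_0(x^r)\le m_A+1/r$. The vectors $u(x^r)$ are bounded. Any limit point $u$ lies in $K_1$ and has $G_0(u)\le m_A$. ∎

## 4. Penalized programs

For $N=1,2,\dots$ define

$$F_N(u)=G_0(u)+N\sum_{k=1}^pE_k(u)^2,\qquad E_k(u)=\max\{G_k(u)-1,\,0\}.$$

This function is continuously differentiable, and its sublevel sets in $K$ are closed and bounded. It therefore attains its minimum over $K$ at some point $u^N$.

**Lemma 3.** *If $G_0(u^N)>0$, then $F_N(u^N)\le M_B$.*

*Proof.* Write $u=u^N$, and evaluate all $G_k$ and $E_k$ at $u$. By (3.1) the function

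$$y\mapsto F_N(u_1e^{a_1\cdot y},\dots,u_ne^{a_n\cdot y})$$

has a minimum over $\mathbb R^m$ at $y=0$. Its gradient vanishes there, so

$$\sum_{i\in I_0}u_ia_i+\sum_{k=1}^p2NE_k\sum_{i\in I_k}u_ia_i=0.$$

Hence a feasible vector for B is given by

$$\delta_i=\frac{u_i}{G_0}\quad(i\in I_0),\qquad\delta_i=\frac{2NE_ku_i}{G_0}\quad(i\in I_k,\ k\ge1).$$

For $k\ge1$ it has $\lambda_k=2NE_kG_k/G_0$, which is zero unless $G_k>1$. Let $\sum'$ denote summation over those $k\ge1$ with $G_k>1$. Apply the equality case of Lemma 1, then $e^s\ge1+s$, then $s\log s\ge s-1$:

$$\begin{aligned}M_B\ge v(\delta)&=G_0\exp\Big({\sum}'\lambda_k\log G_k\Big)\\&\ge G_0+2N{\sum}'E_kG_k\log G_k\\&\ge G_0+2N{\sum}'E_k^2\ \ge\ F_N(u).\qquad∎\end{aligned}$$

## 5. Duality for subconsistent programs

**Theorem 1.** *If $m_A<\infty$, or if B is consistent, then $m_A=M_B$.*

*Proof.* The inequality $M_B\le m_A$ is trivial if $m_A=\infty$ or B is inconsistent. Otherwise it follows from Lemma 1, applied at the minimizing point of Lemma 2.

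For the reverse inequality it may be assumed that $M_B<\infty$. Then $F_N(u^N)\le C$ for a finite constant $C$ independent of $N$:

- If $m_A<\infty$, take $C=m_A$, which is the value of $F_N$ at the minimizing point of Lemma 2.
- If B is consistent, then $G_0(u^N)>0$ by Lemma 1, and Lemma 3 allows $C=M_B$.

It follows that

$$E_k(u^N)^2\le C/N\quad(k=1,\dots,p),\qquad G_0(u^N)\le M_B.$$

The last inequality is trivial when $G_0(u^N)=0$ and comes from Lemma 3 otherwise. Thus the sequence $u^N$ is bounded, and any limit point $u$ lies in $K_1$ with $G_0(u)\le M_B$. Lemma 2 gives $m_A\le M_B$. ∎

In particular, if A is subconsistent with $0<m_A<\infty$, then $M_B=m_A>0$ and B is consistent. Conversely, if B is consistent with $M_B<\infty$, then $m_A=M_B$ is positive and finite and A is subconsistent. These statements are Theorems 4a and 4b of [3].

## 6. The absence of a duality gap

**Theorem 2.** *If A is consistent, then $M_A=m_A=M_B$. If moreover $M_A>0$, then B is consistent.*

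*Proof.* Here $m_A\le M_A<\infty$, so by Theorem 1 it suffices to show $M_A\le m_A$. By Lemma 2 choose $u\in K_1$ with $G_0(u)=m_A$. Let $x$ be any feasible point of A and put $w=u(x)$. Since $u\in K$, there are vectors $y^r$ with

$$u_i(x+y^r)=w_ie^{a_i\cdot y^r}\to u_i\qquad(i=1,\dots,n).\tag{6.1}$$

Let $S=\{i:u_i=w_i\}$. For $i\in S$ relation (6.1) gives $a_i\cdot y^r\to0$, because $w_i>0$. Hence $b\cdot y^r\to0$ for every $b$ in the span of $\{a_i:i\in S\}$, and so the orthogonal projection of $y^r$ on this span tends to zero. Subtracting the projection from $y^r$ does not disturb (6.1). It may therefore be assumed that

$$a_i\cdot y^r=0\qquad\text{for all }i\in S\text{ and all }r.\tag{6.2}$$

Now consider the midpoints $z^r=x+\tfrac12y^r$. By (6.1),

$$u_i(z^r)\to\sqrt{u_iw_i}\le\tfrac12(u_i+w_i),\tag{6.3}$$

and the inequality is strict for $i\notin S$.

Let $k\ge1$. If $I_k\subseteq S$, then $g_k(z^r)=g_k(x)\le1$ by (6.2). If not, summing (6.3) over $I_k$ gives

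$$\lim g_k(z^r)<\tfrac12\big(G_k(u)+g_k(x)\big)\le1.$$

So $z^r$ is feasible for all large $r$. Summing (6.3) over $I_0$ now gives

$$M_A\le\tfrac12\big(m_A+g_0(x)\big).$$

The infimum over feasible $x$ yields $M_A\le\frac12(m_A+M_A)$, that is, $M_A\le m_A$. ∎

This contains Theorems 5 and 6 of [3], and the proof of the duality theorem is complete.

## 7. Attainment and linearization

Program A is *superconsistent* if some $x^*$ has $g_k(x^*)<1$ for $k=1,\dots,p$. The following two statements are Theorems 3 and 2 of [3], respectively.

**Corollary 1.** *If A is superconsistent and $M_A>0$, then $v(\delta)=M_B=M_A$ for some $\delta$ feasible for B.*

*Proof.* By Theorem 2, $M_B=M_A$ is positive and finite. The feasible $\delta$ with $v(\delta)\ge M_B/2$ form a nonempty closed set. On this set Lemma 1, applied at $u(x^*)$, gives

$$M_B/2\le g_0(x^*)\,g_k(x^*)^{\lambda_k}\qquad(k=1,\dots,p).$$

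Since $g_k(x^*)<1$ and $\lambda_0=1$, all the $\lambda_k$ are bounded. The set is therefore compact, and $v$ attains its supremum on it. ∎

**Corollary 2.** *Let A be superconsistent and attain its minimum at $x'$. For $k=0,\dots,p$ define weights and condensed monomials by*

$$\epsilon_i=\frac{u_i(x')}{g_k(x')}\quad(i\in I_k),\qquad\bar g_k(x)=\prod_{i\in I_k}\Big(\frac{u_i(x)}{\epsilon_i}\Big)^{\epsilon_i}.$$

*Then $x'$ minimizes $\bar g_0$ subject to $\bar g_1\le1,\dots,\bar g_p\le1$, and the minimum is $M_A$.*

*Proof.* Since $M_A=g_0(x')>0$, Corollary 1 supplies a feasible $\delta$ with $v(\delta)=g_0(x')$. At $u=u(x')$ every inequality in the proof of Lemma 1 must then be an equality. All $u_i(x')$ are positive, so in a block with $\lambda_k>0$ all $\delta_i$ are positive and the ratios $u_i(x')/\delta_i$ coincide. Thus $\delta_i=\lambda_k\epsilon_i$ on $I_k$, and this also holds when $\lambda_k=0$.

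For any $x$, identity (3.4) at $u(x)$ now reads

$$M_A=\bar g_0(x)\prod_{k=1}^p\bar g_k(x)^{\lambda_k}.$$

Hence the condensed constraints imply $\bar g_0(x)\ge M_A$. Finally $\bar g_k(x')=g_k(x')$ for every $k$, so $x'$ satisfies those constraints and attains the bound. ∎
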